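# Growth Rates of Blind Stealthy Attacks on Resilient State Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy sensor attacks can drive a sliding-window resilient state estimator to unbounded error, but the known construction may rely on the noise realization. We determine how fast the error can grow when the attacker is *blind*, that is, adds a signal fixed in advance. The plant is linear. Its noise samples are independent and bounded, with probability of order $s^\beta$, $\beta\ge1$, of lying within $s$ of either bound. The detector tests consistency with the exact bounds over a window longer than the observability index. Suppose that the dynamics hidden from the uncompromised sensors have spectral radius one, and that their largest Jordan block on the unit circle has size $k$. Then the largest error at time $T$, for any fixed risk of detection, is $\Theta(T^{k-1/(\beta g)})$, against $\Theta(T^k)$ for an attacker who knows the noise. The integer $g$ counts the noise samples in the sparsest parity check that exposes the best-hidden drift. A series test decides which growth can be sustained forever. If the plant is controllable from its process noise, a finite window attains the best exponent among all detectors that never raise false alarms, whatever their memory. The same exponent gives the dependence of the error on the period of burst authentication.

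*Key words:* Security of control systems; Resilient state estimation; Perfect attackability; Set-membership detection; Parity checks.

## 1 Introduction

False sensor data can mislead a controller for a long time without triggering an alarm. A system is *perfectly attackable* (PA) if such an attack can make the estimation error unbounded. For Kalman filters with residual tests, this property is characterized in [2,3]. For bounded noise, a common design is the $l_0$-based resilient state estimator (RSE) of [4,5], run on a sliding window. Khazraei and Pajic [1] gave conditions under which this estimator is PA, and studied intermittent message authentication as a defense.

However, when the window is long enough, the attack in [1] starts by exploiting the gap between the realized noise and its bound [1, Lemma 4]. How an attacker would find such a signal is left aside [1, Remark 3]. Many attackers cannot see this gap. A spoofer may only superimpose a bias, and a network attacker may be able to shift encrypted values without reading them. In the terminology of [6], they have no disclosure resources. This matters little for an exponentially unstable plant, where one small push is enough. But the vehicle studied in [1] is a double integrator. There, fast growth requires continual pushing, and every push risks an alarm.

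Attackers who do not know the noise have been studied against statistical detectors, for which [7] relates mean-square error to a Kullback–Leibler rate. Reachable sets and peak bounds for attackers who control the detector's residual are given in [8,9]. Spreading a small risk over many time steps is the idea behind the square-root law of covert communication [10]. We also use parity checks [11], sparsity as a measure of security [12], and a condition on the noise near its bounds that is standard in set-membership identification [13,14]. To our knowledge, the growth rate of blind attacks against a set-membership detector has not been determined before.

In this work, we determine that rate under the noise and window assumptions of Section 2. When the dynamics exposed to the attacker have spectral radius one, it is a fractional power of time. The exponent depends on a sparsity index $g$ that does not appear in the PA conditions. For example, with uniform measurement noise, one sensor and no process noise, an integrator admits errors of order $T^{1/2}$. Adding $n-1$ stable lags with positive poles raises this to $T^{n/(n+1)}$. For the vehicle of [1], with its uniform process and measurement noise, the rate is $T^{5/3}$, and no detector without false alarms can reduce it.

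Section 2 gives the model. Section 3 proves the growth law and extends it to arbitrary detectors without false alarms. Section 4 treats authentication, Section 5 computes examples, and Section 6 concludes.

**Notation.** The sensor set is $\mathcal S=\{1,\dots,p\}$, and $\mathcal P_{\mathcal K}$ selects the rows in $\mathcal K\subseteq\mathcal S$. The pseudoinverse of $M$ is $M^\dagger$. For a signal $y$, the vector $\mathbf y(t)$ stacks $y(t),\dots,y(t+N-1)$. The letters $c,c'$ denote positive constants that may change between lines. These, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the model, the window and the allowed risk. They do not depend on time, the attack or the noise realization.

## 2 Problem Description

### 2.1 System and Attack Model

**Plant Model.** Omitting known inputs, we consider
$$x(t+1)=Ax(t)+Gv(t),\qquad y(t)=Cx(t)+w(t),\qquad t\ge0,\tag{1}$$
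with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^p$ and $x(0)$ unknown. The case $G=0$ is the reduced model analyzed in [1].

We call the scalar entries of $\omega(t)=(v(t),w(t))$ *noise samples*. All samples are independent and lie in $[-\delta,\delta]$. For some $\beta\ge1$ and $c_0,c_1>0$, each sample $\omega$ satisfies, for both signs,
$$c_0s^\beta\le\Pr(\pm\omega>\delta-s)\le c_1s^\beta,\qquad 0<s\le\delta .\tag{2}$$
After enlarging $c_1$, the upper bound holds for all $s>0$. Uniform and truncated Gaussian noise have $\beta=1$. We bound the noise entrywise, as in the simulations of [1].

Over $\ell$ steps, the outputs equal $\mathbf O_\ell$ times the first state plus $\Psi_\ell$ times the stacked noise, where $\mathbf O_\ell$ stacks $C,CA,\dots,CA^{\ell-1}$. For the window length $N$ we write $\mathbf O=\mathbf O_N$ and $\Psi=\Psi_N$, so that $\mathbf y(t)=\mathbf Ox(t)+\Psi\boldsymbol\omega(t)$. Throughout, we assume
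$$\operatorname{rank}\mathbf O_{N-1}=n .\tag{3}$$
This is the condition of [1] that $F(\mathcal S,N)$ has full rank.

**Attack Model.** The controller receives $y^c=y+a$. The signal $a(t)$ is supported on a set $\mathcal K$ of compromised sensors and vanishes for $t<N$. An attack is *blind* if $a$ is a deterministic sequence, and *informed* if it may depend on the noise. Randomization independent of the noise does not help a blind attacker, as conditioning shows.

Let $V$ be the unobservable subspace of $(A,\mathcal P_{\mathcal K^c}C)$, with $V=\mathbb R^n$ if $\mathcal K=\mathcal S$. Let $A_V$ be the restriction of $A$ to $V$. The system is *marginal* if $A_V$ has spectral radius one. In that case, $k$ is the largest size of a Jordan block of $A_V$ with eigenvalue on the unit circle.

**Resilient State Estimator.** The RSE minimizes the number of sensors on which $\hat{\mathbf a}$ is nonzero, subject to
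$$\mathbf y^c(t)=\mathbf O\hat x(t)+\hat{\mathbf w}+\hat{\mathbf a},\qquad \hat{\mathbf w}\in\Omega=\{\Psi\boldsymbol\omega:\|\boldsymbol\omega\|_\infty\le\delta\}.$$
Ties may be broken by any rule.

**Intrusion Detector.** The detector $\mathrm{ID}_I$ of [1] raises an alarm when $\hat{\mathbf a}\ne0$. Thus window $t$ is *silent* exactly when $\mathbf y^c(t)\in\operatorname{range}\mathbf O+\Omega$. In a silent window, the error $\Delta x=\hat x-x$ satisfies
$$\Delta x(t)=\mathbf O^\dagger\mathbf a(t)+O(1).\tag{4}$$

An output record is *admissible* if (1) generates it from some initial state and some noise within the bounds. A detector is *sound* if it never raises an alarm on an admissible record. In particular, $\mathrm{ID}_I$ is sound.

### 2.2 Problem Formulation

Fix a risk $\alpha\in(0,1)$.

**Definition 1.** $E_\alpha(T)$ is the supremum of all $E$ such that, for some blind attack, with probability at least $1-\alpha$ the windows $0,\dots,T$ are silent and $\|\Delta x(T)\|\ge E$.

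*Problem 1:* How does $E_\alpha(T)$ grow, and what growth can a single attack sustain forever?

*Problem 2:* How much can a better sound detector, or intermittent authentication, reduce the error?

## 3 PA under Blind Attacks

Except in Lemma 1, Lemma 2(a) and Proposition 2(a,b), the system is assumed marginal.

### 3.1 Parity Checks and Drifts

A *check* of length $\ell$ is a real row vector $h=(h_0,\dots,h_{\ell-1})$, with $h_j\in\mathbb R^{1\times p}$, such that $h\mathbf O_\ell=0$. Its *weight* $\operatorname{wt}(h)$ is the number of nonzero entries of $h\Psi_\ell$, that is, the number of noise samples it involves. The entries of $h$ occur in $h\Psi_\ell$ as the coefficients of $w$.

Suppose that $\xi(t+1)=A\xi(t)+u(t)$ and $a(t)=C\xi(t)+\eta(t)$, and put $f=(u,\eta)$. Since a check cancels the state,
$$\sum_j h_ja(t+j)=\sum_j\Lambda_{h,j}f(t+j),\qquad \Lambda_{h,j}(u,\eta)=h_j\eta+\sum_{i>j}h_iCA^{i-1-j}u .\tag{5}$$
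We write $\Lambda_h(\lambda)=\sum_j\lambda^j\Lambda_{h,j}$. Let $V_\lambda$ be the generalized eigenspace of $A_V$ for $\lambda$ in the complexification $V_{\mathbb C}$.

**Definition 2.** A *drift* is a triple $(\lambda,u,\eta)$ with $|\lambda|=1$, $u\in V_\lambda$, $(A-\lambda I)^{k-1}u\ne0$, and $\eta\in\mathbb C^p$ supported on $\mathcal K$. Its signal is
$$b(t)=C\zeta(t)+\lambda^t\eta,\qquad \zeta(t+1)=A\zeta(t)+\lambda^tu,\qquad\zeta(0)=0 .$$
A check $h$ *detects* the drift if $\Lambda_h(\lambda)(u,\eta)\neq0$.

By (5), a check applied to $b$ at time $t$ returns $\lambda^t\Lambda_h(\lambda)(u,\eta)$. So it detects the drift exactly when it does not annihilate $b$. For an integrator, a drift is a ramp.

**Definition 3.** The *drift index* is
$$g_N=\max_{\text{drifts}}\ \min\{\operatorname{wt}(h):h\text{ has length }N\text{ and detects the drift}\}.$$
The index $g_\infty$ is defined in the same way, with checks of any length allowed.

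**Proposition 1.** *We have $2\le g_\infty\le g_N<\infty$, and $g_N=g_\infty$ for all large $N$.*

**Proof.** Suppose that no check of length $N$ detects some drift. Then $\mathbf b(t)=\mathbf O\chi(t)$ for some vectors $\chi(t)$. Comparing overlapping windows and using (3) gives $\chi(t)=A^t\chi(0)$. Since $b$ vanishes outside $\mathcal K$, we get $\chi(0)\in V_{\mathbb C}$, so $\chi(t)=O(t^{k-1})$. But $\chi(t)=\zeta(t)+O(1)$, and
$$\zeta(t)=\lambda^{t-k}\tbinom tk(A-\lambda I)^{k-1}u+O(t^{k-1}).$$
This contradiction shows that $g_N<\infty$.

A check of weight one reads a single sensor $i$ at a single step $j$, so the $i$-th row of $C$ satisfies $C_iA^j=0$. Since $A$ is invertible on $V_\lambda$, the row $C_i$ vanishes there. Such a check misses every drift with $\eta=0$, so $g_\infty\ge2$.

Finally, fix $\lambda$. The pairs $(u,\eta)$ annihilated by $\Lambda_h(\lambda)$ for all checks of length $N$ and weight at most $g_\infty$ form a subspace. Padding checks with zeros shows that this subspace decreases with $N$, so it stabilizes. The limit contains no drift, by the definition of $g_\infty$. There are finitely many eigenvalues $\lambda$, so $g_N=g_\infty$ for large $N$. ∎

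### 3.2 The Growth Law

In this subsection, $g=g_N$ and $q=\beta g\ge2$.

**Theorem 1.** *For a marginal system satisfying (2) and (3), and every $\alpha\in(0,1)$,*
$$E_\alpha(T)=\Theta\big(T^{\,k-1/q}\big)\qquad\text{as }T\to\infty .$$

**Theorem 2.** *Under the same assumptions, let $\psi(t)$, $t\ge1$, be positive and nonincreasing. Consider the event that all windows are silent and $\|\Delta x(t)\|\ge t^k\psi(t)$ for all large $t$.*

*a) If $\sum_t\psi(t)^q<\infty$, then for every $\alpha\in(0,1)$ some blind attack gives this event probability at least $1-\alpha$.*

*b) Otherwise, every blind attack gives it probability zero.*

For instance, the growth $t^{k-1/q}(\log t)^{-\gamma}$ can be sustained if and only if $\gamma>1/q$.

The proofs use three lemmas and the following theorem of Rockafellar [15]. Call a nonzero vector of a real subspace *elementary* if its support is minimal among the nonzero vectors of that subspace. Then every vector of the subspace is a sum of elementary vectors, each of which agrees with it in sign wherever the elementary vector is nonzero.

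We apply this to the subspace $\{h\Psi:h\mathbf O=0\}$. Let $\mathcal H$ be the set of checks for which $h\Psi$ is elementary and $\|h\Psi\|_1=1$. It is finite and closed under negation. Let $\mathcal H_g$ consist of its members of weight at most $g$. Every check of length $N$ is a linear combination of members of $\mathcal H$ of no greater weight.

By convex separation, window $t$ is silent if and only if $h\mathbf y^c(t)\le\delta\|h\Psi\|_1$ for all checks $h$. The $l_1$ norm is additive over Rockafellar's decomposition. Hence
$$\text{window }t\text{ is silent}\iff h\Psi\boldsymbol\omega(t)+h\mathbf a(t)\le\delta\quad\text{for all }h\in\mathcal H.\tag{6}$$

**Lemma 1.** *For a blind attack, the probability $P_t$ of an alarm in window $t$ satisfies*
$$c\max_{h\in\mathcal H}\min\{1,|h\mathbf a(t)|\}^{\beta\operatorname{wt}(h)}\le P_t\le c'\sum_{h\in\mathcal H}|h\mathbf a(t)|^{\beta\operatorname{wt}(h)} .$$
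*For any attack, silence of window $t$ implies $|h\mathbf a(t)|\le2\delta$ for all $h\in\mathcal H$.*

**Proof.** Put $\gamma=h\Psi$ and $s=h\mathbf a(t)$. The inequality for $h$ in (6) fails exactly when
$$\sum_i|\gamma_i|\big(\delta-\operatorname{sgn}(\gamma_i)\,\omega_i\big)<s,$$
where $i$ runs over the $\operatorname{wt}(h)$ samples in the support of $\gamma$. Each bracket lies in $[0,2\delta]$, and $\sum_i|\gamma_i|=1$. So failure is impossible if $s\le0$ and certain if $s>2\delta$.

For $s>0$, it suffices for failure that every bracket be less than $\min\{s,\delta\}$. It is necessary that the $i$-th bracket be less than $s/|\gamma_i|$ for every $i$. Independence, (2) and a union bound over $\mathcal H$ give the result. ∎

The next lemma shows that only checks of weight at most $g$ affect the leading term of the error.

**Lemma 2.** *Let $T\ge1$, and suppose that $|h\mathbf a(t)|\le3\delta$ for all $h\in\mathcal H$ and $t\le T$.*

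*a) We have $\|\mathbf O^\dagger\mathbf a(T)\|\le c\,\big(1+\sum_{\tau<T}\|A_V^\tau\|\big)$.*

*b) In the marginal case, put $\kappa_\lambda(\tau)=\binom{\tau}{k-1}\lambda^{\tau-k+1}$. There are vectors $m_{\lambda,h}$, independent of $a$ and $T$, such that*
$$\mathbf O^\dagger\mathbf a(T)=\sum_{\lambda}\sum_{h\in\mathcal H_g}m_{\lambda,h}\sum_{s=0}^{T-N}\kappa_\lambda(T-1-s)\,h\mathbf a(s)+O(T^{k-1}),\tag{7}$$
*where $\lambda$ runs over the eigenvalues of $A_V$ on the unit circle.*

**Proof.** a) Let $\chi(t)=\mathbf O^\dagger\mathbf a(t)$ for $t\ge0$, so that $\chi(0)=0$, and put $\chi(t)=0$ for $t<0$. The rows of $I-\mathbf O\mathbf O^\dagger$ are checks. Hence $\mathbf a(t)=\mathbf O\chi(t)+O(1)$ for $0\le t\le T$. Comparing overlapping windows and using (3) gives
$$\chi(t+1)=A\chi(t)+O(1)\quad(t<T).$$

Also $\mathcal P_{\mathcal K^c}C\chi(t)=O(1)$, because $a$ vanishes outside $\mathcal K$. It follows that $\mathcal P_{\mathcal K^c}CA^j\chi(t-n+1)=O(1)$ for $0\le j<n$. So $\chi(t-n+1)$ lies within $O(1)$ of $V$. Since $V$ is invariant, so does $\chi(t)$.

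Let $\xi(t)$ be the orthogonal projection of $\chi(t)$ on $V$, and set
$$u(t)=\xi(t+1)-A\xi(t),\qquad\eta(t)=a(t)-C\xi(t).$$
For $t<T$, the pair $f(t)=(u(t),\eta(t))$ is bounded, $u(t)\in V$, and $\eta(t)$ is supported on $\mathcal K$. Moreover,
$$\chi(T)=\sum_{s<T}A^{T-1-s}u(s)+O(1).\tag{8}$$
This proves (a).

b) Let $\Pi_\lambda$ be the spectral projection of $V_{\mathbb C}$ onto $V_\lambda$. On $V_{\mathbb C}\times\mathbb C^{\mathcal K}$, define $Q_\lambda(u,\eta)=(A-\lambda I)^{k-1}\Pi_\lambda u$. We claim that
$$Q_\lambda=\sum_{h\in\mathcal H_g}m_{\lambda,h}\Lambda_h(\lambda)\tag{9}$$
for suitable vectors $m_{\lambda,h}$. It suffices to show that $Q_\lambda(u,\eta)\ne0$ implies $\Lambda_h(\lambda)(u,\eta)\ne0$ for some $h\in\mathcal H_g$.

For $z\in V_{\mathbb C}$, apply (5) to $\xi(t)=\lambda^tz$ and $a=0$. This shows that every $\Lambda_h(\lambda)$ annihilates the pair $((\lambda I-A)z,-Cz)$. The map $\lambda I-A$ is invertible on $\ker\Pi_\lambda$. Subtracting such a pair, we may therefore replace $u$ by $\Pi_\lambda u$ without changing the values of $Q_\lambda$ or $\Lambda_h(\lambda)$, and $\eta$ remains supported on $\mathcal K$. The resulting triple is a drift. Some check of weight at most $g$ detects it, and hence so does a member of $\mathcal H_g$. This proves (9).

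By the Jordan form, on $V$ we have
$$A^\tau=\sum_\lambda\kappa_\lambda(\tau)(A-\lambda I)^{k-1}\Pi_\lambda+B(\tau),\qquad\sum_{\tau<T}\|B(\tau)\|=O(T^{k-1}).$$
Together with (8) and (9), this gives
$$\chi(T)=\sum_\lambda\sum_{h\in\mathcal H_g}m_{\lambda,h}\sum_{j<N}\sum_{s<T}\lambda^j\kappa_\lambda(T-1-s)\Lambda_{h,j}f(s)+O(T^{k-1}).$$

The difference $\kappa_\lambda(\tau+j)-\lambda^j\kappa_\lambda(\tau)$ is zero if $k=1$, and is $O((\tau+1)^{k-2})$ otherwise. We may thus replace $\lambda^j\kappa_\lambda(T-1-s)$ by $\kappa_\lambda(T-1-s+j)$ at a cost of $O(T^{k-1})$. Next, replace $s$ by $s+j$ and restrict the new index to $0\le s\le T-N$. This discards a bounded number of terms, each $O(T^{k-1})$. By (5), the sum over $j$ is now $\kappa_\lambda(T-1-s)\,h\mathbf a(s)$, which proves (7). ∎

We now construct the attacks. Fix a drift that no check of length $N$ and weight less than $g$ detects. If $\lambda=\pm1$, we may take it real, by passing to its real or imaginary part.

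A *profile* is a real sequence $\phi$ that vanishes for $t<N$. It defines the blind attack
$$a^\phi(t)=\operatorname{Re}\big(C\zeta(t)+\phi(t)\lambda^t\eta\big),\qquad\zeta(t+1)=A\zeta(t)+\phi(t)\lambda^tu,\qquad\zeta(0)=0 .$$
Call $t$ a *jump* if $\phi(t)\neq\phi(t-1)$, and define
$$\Gamma(\phi)=\sum_t|\phi(t)|^q+\sum_{\text{jumps }t}\big(|\phi(t-1)|+|\phi(t)|\big)^\beta .$$
If $\phi$ is not constant on an interval, every value it takes there is adjacent to a jump inside that interval.

**Lemma 3.** *Let $|\phi|\le1$.*

*a) The probability that $a^\phi$ ever triggers an alarm is at most $c\,\Gamma(\phi)$.*

*b) There is a $T_0$, independent of $\phi$, with the following property. If $T\ge T_0$ and $\phi$ is nonnegative and nonincreasing on $[N,T)$, then*
$$\|\mathbf O^\dagger\mathbf a^\phi(T)\|\ge c\,T^{k-1}\sum_{s<T}\phi(s)-c'.$$

**Proof.** a) If $\phi$ is constant on window $t$, then (5) gives
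$$h\mathbf a^\phi(t)=\phi(t)\operatorname{Re}\big(\lambda^t\Lambda_h(\lambda)(u,\eta)\big).$$
This vanishes when $\operatorname{wt}(h)<g$, so $P_t\le c|\phi(t)|^q$ by Lemma 1. In any other window, (5) and Lemma 1 give $P_t\le c\max|\phi|^\beta$, with the maximum taken over that window. Each jump lies inside fewer than $N$ windows. Summing over $t$ proves (a).

b) Put $u_0=(A-\lambda I)^{k-1}u$. Then
$$\zeta(T)=\lambda^{T-k}u_0\sum_{s<T}\tbinom{T-1-s}{k-1}\phi(s)+O\Big(T^{k-2}\sum_{s<T}\phi(s)\Big),$$
and the remainder is absent if $k=1$. The first half of $[N,T)$ carries at least half of $\sum_{s<T}\phi(s)$. For large $T$, the binomial coefficient is at least $cT^{k-1}$ on that half.

Moreover, $\|\operatorname{Re}(\lambda^{T-k}u_0)\|\ge c$. This is clear if $\lambda$ is real. Otherwise $u_0$ is an eigenvector for a nonreal eigenvalue, so its real and imaginary parts are linearly independent. Since $\mathbf O^\dagger\mathbf a^\phi(T)=\operatorname{Re}\zeta(T)+O(1)$, the result follows. ∎

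**Proof of Theorem 1.** Suppose that windows $0,\dots,T$ are silent with probability $\pi>0$. By (6), the alarm events of windows whose indices are congruent modulo $N$ are independent. Hence $\pi\le\exp(-\sum_tP_t)$, with the sum taken over any one residue class. Adding over the classes gives $\sum_{t\le T}P_t\le N\log(1/\pi)$.

Put $R(t)=\sum_{h\in\mathcal H_g}|h\mathbf a(t)|$. By Lemma 1, all the values $|h\mathbf a(t)|$ are at most $2\delta$, and $R(t)^q\le cP_t$. Therefore
$$\sum_{t\le T}R(t)^q\le c\log(1/\pi).\tag{10}$$
On the event of silence, (4) and (7) give
$$\|\Delta x(T)\|\le c\,T^{k-1}\Big(1+\sum_{t\le T}R(t)\Big).\tag{11}$$
With $\pi\ge1-\alpha$, Hölder's inequality now yields $E_\alpha(T)\le cT^{k-1/q}$.

For the lower bound, let $\phi=\varepsilon T^{-1/q}$ on $[N,T)$ and $\phi=0$ elsewhere. Then $\Gamma(\phi)\le\varepsilon^q+2\varepsilon^\beta$. For a small fixed $\varepsilon$, Lemma 3(a) bounds the probability of any alarm by $\alpha$. Lemma 3(b) and (4) give an error of at least $cT^{k-1/q}-c'$. ∎

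**Proof of Theorem 2.** b) If all windows are silent with positive probability, then (10) gives $\sum_tR(t)^q<\infty$. Hardy's inequality [16, Theorem 326] states that, for $q>1$, the running averages of a sequence in $l_q$ are again in $l_q$. By (11), on the event of permanent silence,
$$\sum_{t\ge1}\big(\|\Delta x(t)\|/t^k\big)^q<\infty .$$
If $\sum_t\psi(t)^q=\infty$, this rules out the required growth.

a) Put $\psi_1(t)=\psi(t)+1/t$. For $t\ge N$ with $2^j\le t<2^{j+1}$, let
$$\phi(t)=\min\{\varepsilon,\,M\psi_1(2^j)\}.$$
By Cauchy condensation, $\sum_j2^j\psi_1(2^j)^q<\infty$. Hence $\psi_1(2^j)=O(2^{-j/q})$, and $\sum_j\psi_1(2^j)^\beta<\infty$. For fixed $M$, dominated convergence then shows that $\Gamma(\phi)\to0$ as $\varepsilon\to0$.

For large $T$ we have $\sum_{s<T}\phi(s)\ge MT\psi_1(T)/2$. By Lemma 3(b) and (4), on the event of silence,
$$\|\Delta x(T)\|\ge cM\big(T^k\psi(T)+T^{k-1}\big)-c',$$
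where $c,c'$ do not depend on $M$ or on $\varepsilon\le1$. Choose first $M$ large and then $\varepsilon$ small. ∎

The law persists, up to a crossover time, when the noise bound is known only approximately.

**Corollary 1.** *In the setting of Theorem 1, suppose that the RSE and the detector use the bound $\delta+\sigma$, where $0\le\sigma\le\delta$. Then, uniformly in $\sigma$,*
$$E_\alpha(T)=\Theta\big(T^k(\sigma+T^{-1/q})\big).$$

**Proof.** Lemma 1 holds with $|h\mathbf a(t)|$ replaced by $\max\{|h\mathbf a(t)|-\sigma,0\}$. So $\sum_{t\le T}R(t)\le c\sigma T+cT^{1-1/q}$, and (11) gives the upper bound. For the lower bound, use either the attack of Theorem 1 or the profile $\phi=\varepsilon\sigma$ on $[N,\infty)$. For a small fixed $\varepsilon$, the latter is never detected. ∎

For comparison, we record what happens for other attackers and other spectra. Part (b) is the counterpart of the conditions in [1,2].

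**Proposition 2.** *Assume (2) and (3).*

*a) A blind attack that is undetected with probability one is zero.*

*b) If $A_V$ has spectral radius less than one, the undetected error is bounded. If its spectral radius exceeds one, the largest undetected error at time $T$ is $\Theta(\|A_V^T\|)$, both for informed attacks and for blind attacks with risk $\alpha$.*

*c) For a marginal system, the largest undetected error of an informed attack is $\Theta(T^k)$, and this order is attained without risk.*

**Proof.** a) By Lemma 1, every check annihilates every window of $a$. Then (3) and $\mathbf a(0)=0$ force $a=0$.

The upper bounds in (b) and (c) follow from the last statement of Lemma 1 and from Lemma 2(a).

b) Let $a(t)=\varepsilon CA^{t-N}z$ for $t\ge N$, where the unit vector $z\in V$ maximizes $\|A^{T-N}z\|$. Only the windows that straddle time $N$ can trigger an alarm, and they do so with probability $O(\varepsilon^\beta)$. Also $\mathbf O^\dagger\mathbf a(T)=\varepsilon A^{T-N}z$.

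c) Let $|\phi|\le\varepsilon$, and let $I\subseteq[N,\infty)$ be a time interval containing the support of $a^\phi$. The attacker injects $a^\phi$ and also cancels $w$ on $\mathcal K$ during $I$. A check that involves a cancelled sample gains a fixed positive margin in (6), while $|h\mathbf a^\phi(t)|\le c\varepsilon$. Any other check is unaffected. So for small $\varepsilon$ there is never an alarm. Take $\phi=\varepsilon$ on $[N,\infty)$ and apply Lemma 3(b). ∎

### 3.3 Arbitrary Sound Detectors

A detector with unbounded memory can use infinitely many checks, so the union bound in Lemma 1 no longer applies. Nevertheless, long checks do not improve the exponent when the process noise reaches every mode.

**Theorem 3.** *Consider a marginal system satisfying (2) and (3), with $(A,G)$ controllable. Then the lower bound in Theorem 1 and the conclusion of Theorem 2(a) hold with $q=\beta g_\infty$, with silence strengthened to admissibility of the entire record $y^c$.*

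*Consequently, every sound detector allows blind attacks an error of order $T^{k-1/(\beta g_\infty)}$. For all large $N$, the detector $\mathrm{ID}_I$ allows no larger order.*

Let $g=g_\infty$ and $q=\beta g$. Build $a^\phi$ from a drift that no check of weight less than $g$ detects, whatever its length. Lemma 3(b) is unchanged. Theorem 3 therefore follows from Proposition 1 and the preceding proofs, once Lemma 3(a) is replaced by the next lemma. Its clustering argument is in the spirit of threshold proofs for sparse codes [17].

**Lemma 4.** *If $(A,G)$ is controllable, then $y+a^\phi$ is admissible with probability at least $1-c\,\Gamma(\phi)$.*

**Proof.** Say that a sequence $\nu=(\nu_v,\nu_w)$ *explains* a signal $a$ if, for some sequence $z$,
$$z(t+1)=Az(t)+G\nu_v(t),\qquad a(t)=Cz(t)+\nu_w(t)\qquad(t\ge0).$$
If $\nu$ explains $a$ and $\|\omega+\nu\|_\infty\le\delta$, then $y+a$ is admissible. We construct a small explanation that vanishes wherever the noise is close to its bound.

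*Step 1: a small explanation.* By controllability, there are matrices $U_j$ with $\sum_{j<n}A^{n-1-j}GU_j=A^{n-1}$. Put $u^\phi(t)=\operatorname{Re}(\phi(t)\lambda^tu)$, and let
$$\nu_v(t)=\sum_{j<n}U_ju^\phi(t-j),\qquad z(0)=0,\qquad\nu_w=a^\phi-Cz .$$
An impulse in $u^\phi$ has the same effect on $z$ as on $\operatorname{Re}\zeta$ after $n$ steps. So $z(t)-\operatorname{Re}\zeta(t)$ is a fixed linear function of the preceding $n-1$ values of $u^\phi$. Hence $\nu$ explains $a^\phi$, and
$$\|\nu(t)\|_\infty\le c_2\max_{t-n<s\le t}|\phi(s)| .$$

*Step 2: critical samples form small clusters.* Let $D=2ng$ and $\bar\phi(t)=\max_{|s-t|\le D}|\phi(s)|$. Call $t$ *regular* if $\phi$ is constant on $[t-D,t+D]$. Call a sample at time $t$ *critical* if its modulus exceeds $\delta-M\bar\phi(t)$, where the constant $M$ is fixed below. By (2), this has probability at most $c(M\bar\phi(t))^\beta$.

We exclude two events:

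1. Some sample at an irregular time is critical.
2. For some regular $t$, at least $g$ samples at regular times in $[t,t+D]$ are critical.

The probability of the first is at most a constant times the sum over jumps in $\Gamma(\phi)$. By independence, the probability of the second is at most $c\sum_t|\phi(t)|^q$. Together they have probability at most $c\,\Gamma(\phi)$.

Now join two critical samples if their times differ by at most $2n$. Each resulting cluster has fewer than $g$ samples, since otherwise its first $g$ samples would produce the second event. If a cluster spans $[t_1,t_2]$, then $t_2-t_1\le2n(g-2)$. Since $t_1$ is regular, $\phi$ equals the nonzero constant $\phi(t_1)$ on $[t_1-n,t_2+n]$. In particular, $t_1-n\ge0$.

*Step 3: repairing one cluster.* Let $Z$ be a cluster, and put $\ell=t_2-t_1+1$. The noise windows that explain the zero signal on $[t_1,t_2]$ form the subspace
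$$\mathcal N=\{\mu:\Psi_\ell\mu\in\operatorname{range}\mathbf O_\ell\}.$$
Its annihilator is $\{h\Psi_\ell:h\mathbf O_\ell=0\}$.

Suppose that such a vector $h\Psi_\ell$ is supported on $Z$. Then $\operatorname{wt}(h)<g$, so $h$ does not detect the drift. Since $\phi$ is constant on $[t_1,t_2]$, the check annihilates $a^\phi$ there. Thus $h\Psi_\ell$ annihilates the corresponding window of $\nu$.

By linear duality, there are $\mu$ and $z_1$ with
$$\mathbf O_\ell z_1+\Psi_\ell\mu=0,\qquad \mu=-\nu\ \text{ on }Z .$$
Up to translation there are only finitely many pairs $(\ell,Z)$. So we may take $\mu$ and $z_1$ of size $O(|\phi(t_1)|)$.

Using controllability, steer the state from $0$ to $z_1$ during the $n$ steps before $t_1$, and back to $0$ during the $n$ steps after $t_2$. During these steps, set the measurement part of $\mu$ equal to $-C$ times the state. This extends $\mu$ to an explanation of the zero signal on all times. It is supported in $[t_1-n,t_2+n]$ and bounded by $c_3|\phi(t_1)|$, where $c_3$ does not depend on $M$.

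*Step 4: combining the repairs.* The supports belonging to different clusters are disjoint. Adding all the repairs to $\nu$ gives an explanation of $a^\phi$ that vanishes at every critical sample. At time $t$ it is bounded by $(c_2+c_3)\bar\phi(t)$. With $M=c_2+c_3$, adding it to $\omega$ keeps every sample in $[-\delta,\delta]$. ∎

**Remark 1.** Controllability cannot simply be omitted. For a scalar integrator with $G=0$, a sound detector can compare every measurement with the first one, and this keeps the error bounded.

**Remark 2.** Theorem 3 measures the price of never raising a false alarm. Suppose that the noise has mean zero. Supplement $\mathrm{ID}_I$ with an alarm whenever
$$\Big|\sum_{s\le t}\lambda^{-s}h\mathbf y^c(s)\Big|>c\sqrt{(t+1)\log(t+2)}$$
for some $\lambda$ and $h$ appearing in (7). By Hoeffding's inequality and a union bound, the noise parts of these sums stay below the threshold forever, except on an event whose probability is arbitrarily small for large $c$. Outside that event, summation by parts in (7) bounds the undetected error by $O(T^{k-1/2}\sqrt{\log T})$. Under the assumptions of Theorem 3, this beats every sound detector as soon as $\beta g_\infty>2$.

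## 4 Estimation with Intermittent Authentication

We consider *burst authentication* with period $L$. All sensors are authenticated during the first $N$ steps of each period, so $a(t)=0$ whenever $t\bmod L<N$.

**Theorem 4.** *Consider a marginal system satisfying (2) and (3), with $q=\beta g_N$ and burst authentication. The largest $E$ such that some blind attack, with probability at least $1-\alpha$, is never detected and achieves $\sup_t\|\Delta x(t)\|\ge E$, is $\Theta(L^{k-1/q})$ as $L\to\infty$. For informed attacks it is $\Theta(L^k)$.*

**Proof.** For the upper bounds, move the time origin to the start of the current period. Then apply (10), (11) and Hölder's inequality in the blind case, and Lemma 2(a) in the informed case.

For the lower bounds, let $d=\lfloor(L-N)/(k+1)\rfloor$. Set
$$\phi=\varepsilon(-1)^i\tbinom ki\quad\text{on }[N+id,\,N+(i+1)d),\qquad 0\le i\le k,$$
and $\phi=0$ elsewhere. This profile is a $k$-th difference, so it annihilates all polynomials of degree less than $k$. The function $s\mapsto\lambda^sA^{t-1-s}u$ is such a polynomial. Hence $\zeta(t)=0$ for $t\ge N+(k+1)d$. The attack is therefore supported in $[N,L)$ and respects the policy.

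By Lemma 3(b), its error at time $N+d$ is at least $c\varepsilon L^k-c'$. For a blind attack, take $\varepsilon$ to be a small multiple of $L^{-1/q}$ and use Lemma 3(a). For an informed attack, take $\varepsilon$ to be a small constant and cancel the noise during $[N,L)$, as in Proposition 2(c). ∎

Thus an error tolerance $E$ allows a period of order $E^{1/(k-1/q)}$ against blind attacks, instead of $E^{1/k}$. For a scalar integrator with $G=0$ and uniform noise, the permissible period grows from order $E$ to order $E^2$.

## 5 Case Studies

We take uniform noise, so $\beta=1$, and compute $g$ exactly.

**One sensor, no process noise.** Let $p=1$, $\mathcal K=\mathcal S$ and $G=0$, so that (3) requires $N>n$. Identify a check with the polynomial $h(z)=\sum_jh_jz^j$. By observability, the checks are the real multiples of the characteristic polynomial of $A$ of degree less than $N$. The weight of a check is its number of terms.

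For a drift, (5) gives $\Lambda_h(\lambda)(u,\eta)=C\tilde h(A)u$, where $\tilde h(z)=h(z)/(z-\lambda)$. If $h$ vanishes at $\lambda$ to order greater than $k$, this is zero. If the order is exactly $k$, then $\tilde h(A)u$ is an eigenvector, and $C$ does not annihilate it. So the detecting checks are those with a zero of order exactly $k$ at $\lambda$.

- *Integrators and lags.* Let all eigenvalues lie in $(0,1]$, with $1$ of multiplicity $k$. By Descartes' rule of signs, every nonzero check has at least $n+1$ terms. The characteristic polynomial attains this bound. Hence $E_\alpha(T)=\Theta(T^{k-1/(n+1)})$ for every $N>n$. Each additional stable lag increases the exponent.
- *An oscillator.* Let $n=2$, with eigenvalues $e^{\pm i\theta}$ and $0<\theta<\pi$. A check with two terms exists exactly when $j\theta\in\pi\mathbb Z$ for some $0<j<N$. In that case $E_\alpha(T)=\Theta(T^{1/2})$. Otherwise $E_\alpha(T)=\Theta(T^{2/3})$.

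**Vehicle trajectory following.** The model in [1] has
$$A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad\tau=0.01,\qquad G=I,$$
with one position sensor $y_1$ and two velocity sensors $y_2,y_3$. In each case below, $g_N=g_\infty$ for every $N$ satisfying (3). By Theorem 3, no sound detector improves on the blind rate.

| Sensors present | Compromised | $k$ | $g$ | Blind | Informed |
|---|---|---|---|---|---|
| $y_1,y_2,y_3$ | all | 2 | 3 | $T^{5/3}$ | $T^2$ |
| $y_1,y_2,y_3$ | $y_1$ | 1 | 4 | $T^{3/4}$ | $T$ |
| $y_1$ | $y_1$ | 2 | 6 | $T^{11/6}$ | $T^2$ |

In the first case, the check $y_2(t+1)-y_2(t)$ has weight three and detects every drift. Any nonzero check has at least two measurement entries. If its last nonzero block satisfies $h_jC\neq0$, it also involves $v$ at step $j-1$. So the only checks of weight at most two are multiples of $y_2-y_3$ at a single step, and they miss the drifts with $\eta=0$.

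In the second case, a drift is a ramp in $y_1$. It is detected by $y_1(t+1)-y_1(t)-\tau y_2(t)$, which has weight four. Conversely, the position coefficients of any check sum to zero, and detection requires their first moment to be nonzero. The condition $h\mathbf O_\ell=0$ then forces a velocity entry. Thus a detecting check has two position entries and a velocity entry. It also involves $v_1$ at the step before its last position entry.

In the third case, a nonzero check has at least three measurement entries. Let $i$ and $j$ be the first and last of them, so $j-1>i$. The coefficients of $v$ at steps $j-1$ and $i$ are $h_j(1,0)$ and $-h_i(1,-\tau)$, which adds three samples. The second difference has weight exactly six and detects every drift.

## 6 Conclusion

For marginal systems with independent, entrywise bounded noise satisfying (2), and windows satisfying (3), a blind attacker loses a factor of order $T^{1/(\beta g)}$ relative to an informed one. The index $g$ is determined by the sparsest parity checks of the model. When the plant is controllable from its process noise, a finite window attains the best exponent available to any sound detector. We have not determined the leading constants. Noise bounded in Euclidean norm, and attackers who read only part of the data, also remain open.
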